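# Continuous exact ℓ₀ penalties below CEL0: a hierarchy and its cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CEL0 penalty of Soubies, Blanc-Féraud and Aubert makes the $\ell_0$ regularized least squares problem continuous while keeping its global minimizers. It also keeps every strict coordinatewise minimum. For each matrix with $N$ columns and each $k\ge1$, we construct a continuous nonseparable penalty $\Phi_k\le\Phi_{\rm CEL0}$ which does not depend on the data and preserves global minimizers in the same sense. For almost all data, no local minimizer of the new functional can be improved by changing $k$ indices of its support and refitting all the coefficients. For $k=1$ this property characterizes the local minimizers. On an example where every exact separable penalty leaves at least $2^N-1$ strict local minimizers, $\Phi_1$ leaves only the $N$ global ones. The penalty $\Phi_k$ is evaluated in time $N^{2k}$, up to a polynomial factor. We prove that the order of this exponent is optimal: under the randomized exponential time hypothesis, no continuous penalty with the same guarantees can be evaluated with an exponent $o(k)$.

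**Key words** $\ell_0$ regularization, exact continuous relaxation, nonseparable penalty, global minimizers, local minimizers, convex envelope, parameterized complexity

## 1 Introduction

Sparse approximation, variable selection and many inverse problems require explaining data $d\in\mathbb R^M$ with few columns of a matrix $A\in\mathbb R^{M\times N}$. A standard model is the minimization of

$$G_{\ell_0}(x)=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0,\qquad\lambda>0, \tag{1.1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. This functional is discontinuous, and the least squares fit on any support is one of its local minimizers [13]. One would therefore like to replace $\lambda\|\cdot\|_0$ by a continuous penalty which keeps the global minimizers and removes as many of the others as possible. Three lines of work bear on this question.

**Separable exact relaxations.** Let $a_1,\dots,a_N$ be the columns of $A$, assumed nonzero. Soubies, Blanc-Féraud and Aubert [17] introduced

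$$\Phi_{\rm CEL0}(x)=\sum_{i=1}^N\phi(\|a_i\|,\lambda;x_i),\qquad \phi(a,\lambda;u)=\lambda-\tfrac12\big(\sqrt{2\lambda}-a|u|\big)_+^2, \tag{1.2}$$

and $G_{\rm CEL0}=\frac12\|A\cdot-d\|^2+\Phi_{\rm CEL0}$. They proved that global minimizers of $G_{\ell_0}$ minimize $G_{\rm CEL0}$. They also proved that thresholding a global (resp. local) minimizer of $G_{\rm CEL0}$ gives a global (resp. local) minimizer of $G_{\ell_0}$. These are Theorems 4.2 and 4.4 in the preprint version of [17]; see also [18].

CEL0 is the lower limit of the class of exact separable penalties described in [19]. Carlsson [1] placed it in the theory of quadratic envelopes, and Essafri, Calatroni and Soubies [6, 7] extended it to nonquadratic data terms. For (1.1), these relaxations are separable, and they discard a local minimizer by testing one coordinate with the others frozen.

**Combinatorial optimality conditions.** Stronger necessary conditions come from local search. The SBR algorithm of Soussen *et al* [21] stops when no insertion or deletion of a column, followed by a complete refit, lowers the objective. Hazimeh and Mazumder [9] consider exchanges of several columns, with partial or full refit. The known conditions are compared in [20]. They are enforced by discrete moves on the support, and not through the choice of a continuous penalty.

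**Nonseparable penalties.** Wipf, Rao and Nagarajan [22] showed that dictionary-dependent Bayesian penalties can keep the sparsest solution in the noiseless limit while having fewer local minimizers. Selesnick and Bayram [16] use nonseparability to keep the objective convex, and Olsson, Gerosa and Carlsson [14] relax nonseparable functions of the cardinality. For (1.1) itself, the convex envelope of $G_{\ell_0}$ has only global minimizers, but computing it amounts to solving the problem.

**Contributions and outline.** We construct a hierarchy of exact relaxations lying below $G_{\rm CEL0}$, and we determine how its cost must grow.

- In §2 we compute the convex envelope associated with two supports. In §3 these envelopes are assembled into a continuous penalty $\Phi_k$, whose evaluation involves $O(N^{2k})$ elementary terms.
- In §4 we show that, for any $A$, the penalty $\Phi_k$ preserves global minimizers (Theorem 4.2). For almost all data, it removes every local minimizer that can be improved by $k$ changes of the support and a refit (Theorem 4.4). The gain over all exact separable penalties can be exponential already for $k=1$ (Proposition 4.6).
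- In §5 we show that, for invertible $A$, all continuous penalties with these properties agree on certain segments. This gives a conditional lower bound $N^{\Omega(k)}$ on the cost of evaluating any of them (Theorem 5.3). Known hardness results such as [4] concern the minimization of a penalized functional, whereas ours concerns one value of the penalty.

To our knowledge, no exact continuous penalty computable in polynomial time was known to enforce even the stopping condition of SBR.

## 2 The convex envelope for two supports

We use the following notations, where $S\subseteq\mathbb I_N=\{1,\dots,N\}$ and $S^c=\mathbb I_N\setminus S$:

- $\tau=\sqrt{2\lambda}$, $\sigma(x)$ is the support of $x$, and $\mathbf 1=(1,\dots,1)$;
- $\mathbb R^S=\{x\in\mathbb R^N:\sigma(x)\subseteq S\}$, and $x_S$ is the orthogonal projection of $x$ onto $\mathbb R^S$;
- $|x|_S=\max_{i\in S}\|a_i\||x_i|$, with $|x|_\emptyset=0$;
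- $V_S=A\mathbb R^S$ and $E(S)=\frac12\operatorname{dist}(d,V_S)^2+\lambda|S|$;
- $S$ is *free* if $(a_i)_{i\in S}$ is linearly independent, and then $\xi^S$ is the unique minimizer of $\|Ax-d\|$ on $\mathbb R^S$.

We have $\min G_{\ell_0}=\min_SE(S)$. A point $x$ is a local minimizer of $G_{\ell_0}$ if and only if it minimizes $\|A\cdot-d\|$ on $\mathbb R^{\sigma(x)}$ [13, Corollary 2.5]. In that case $G_{\ell_0}(x)=E(\sigma(x))$. Throughout, local minimizers include global ones.

**Definition 2.1.** Let $k\ge1$.

1. A set $S$ is *$k$-stable* if $E(S)\le E(T)$ whenever $|S\triangle T|\le k$.
2. A *$k$-pair* is a pair of free sets $S,T$ with $|S\triangle T|\le k$ and $V_S\ne V_T$.
3. The vector $d$ is *$k$-generic* if $E(S)\ne E(T)$ for every $k$-pair.

A $k$-stable set $S$ is free, since deleting a redundant column lowers $E$ by $\lambda$. We call $\xi^S$ a *$k$-stable point*. For $k=1$ this is the stopping condition of [21], and in general it is a variant of the full swap conditions of [9].

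For a $k$-pair, $E(S)-E(T)$ is a nonconstant quadratic polynomial in $d$. Hence the $k$-generic data form an open set of full measure, for every $A$.

The next lemma records the usual coordinatewise conditions (see [9, 17]).

**Lemma 2.2.** *Let $S$ be free, put $r=A\xi^S-d$, and consider the inequalities*

$$\|a_i\||\xi^S_i|\ge\tau\quad(i\in S),\qquad|\langle a_j,r\rangle|\le\tau\|a_j\|\quad(j\in\mathbb I_N). \tag{2.1}$$

*(i) If $S$ is $1$-stable, they hold, and so $\sigma(\xi^S)=S$. If moreover $d$ is $1$-generic, they are strict.*

*(ii) If they are strict, $\xi^S$ is a strict local minimizer of $G_{\rm CEL0}$, with value $E(S)$.*

*Proof.* (i) If $a_j\in V_S$, then $\langle a_j,r\rangle=0$. For $i\in S$ and $a_j\notin V_S$, changing one entry of $\xi^S$ gives

$$E(S\setminus\{i\})\le E(S)+\tfrac12\|a_i\|^2|\xi_i^S|^2-\lambda,\qquad E(S\cup\{j\})\le E(S)+\lambda-\frac{\langle a_j,r\rangle^2}{2\|a_j\|^2}.$$

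Both left-hand sides are at least $E(S)$, and they exceed it if $d$ is $1$-generic.

(ii) Near $\xi^S$ we have

$$G_{\rm CEL0}(x)-E(S)=\tfrac12\|A(x-\xi^S)\|^2+\sum_{j\notin S}\Big(\langle a_j,r\rangle x_j+\tau\|a_j\||x_j|-\tfrac12\|a_j\|^2x_j^2\Big).$$

Each term of the sum is positive for small $x_j\neq0$. The first term is positive on $\mathbb R^S\setminus\{\xi^S\}$. □

The function $\phi$ was obtained in [17] by convexifying between the supports $\emptyset$ and $\{1\}$. We do the same for any $k$-pair $S,T$. Let $P$ be the orthogonal projector onto $V_{S\cap T}^\perp$. For $x\in\mathbb R^N$ put $p=PAx_{T\setminus S}$, $q=PAx_{S\setminus T}$ and

$$\psi_{S,T}(x)=\inf_{0<\theta<1}\Big\{\lambda\big((1-\theta)|S|+\theta|T|\big)+\frac{\|(1-\theta)p-\theta q\|^2}{2\theta(1-\theta)}\Big\}. \tag{2.2}$$

This function does not involve $d$. Its last term equals $\frac{1-\theta}{2\theta}\|p\|^2+\frac{\theta}{2(1-\theta)}\|q\|^2-\langle p,q\rangle$, so the problem in $\theta$ is convex. In particular,

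$$\psi_{S,T}(x)=\begin{cases}\lambda|S|+\phi(\operatorname{dist}(a_j,V_S),\lambda;x_j)&\text{if }T=S\cup\{j\},\\ \lambda|S|+\|p\|\|q\|-\langle p,q\rangle&\text{if }|T|=|S|.\end{cases} \tag{2.3}$$

The following lemma is an instance of the classical formula for the convex hull of two convex functions [15, Theorem 5.6], which also underlies perspective reformulations [2, 8].

**Lemma 2.3. Envelope of a pair:** *Let $S,T$ be a $k$-pair, $U=S\cup T$, and $f_S(u)=\frac12\|Au-d\|^2+\lambda|S|$. For $x\in\mathbb R^U$,*

$$\tfrac12\|Ax-d\|^2+\psi_{S,T}(x)=\min\big\{(1-\theta)f_S(u)+\theta f_T(y)\big\}, \tag{2.4}$$

*where the minimum is over $\theta\in[0,1]$, $u\in\mathbb R^S$, $y\in\mathbb R^T$ with $x=(1-\theta)u+\theta y$, and is attained. This function is convex on $\mathbb R^U$, with minimal value $\min\{E(S),E(T)\}$. Its set of minimizers is $\{\xi^S\}$, $\{\xi^T\}$ or $[\xi^S,\xi^T]$, according as $E(S)<E(T)$, $E(S)>E(T)$ or $E(S)=E(T)$.*

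*Proof.* Fix $0<\theta<1$ and write $u=x-\theta w$, $y=x+(1-\theta)w$, with $w\in\mathbb R^U$. Then

$$(1-\theta)\|Au-d\|^2+\theta\|Ay-d\|^2=\|Ax-d\|^2+\theta(1-\theta)\|Aw\|^2.$$

The support constraints read $w_{T\setminus S}=x_{T\setminus S}/\theta$ and $w_{S\setminus T}=-x_{S\setminus T}/(1-\theta)$, with $w_{S\cap T}$ unconstrained. The least value of $\|Aw\|$ is therefore $\|p/\theta-q/(1-\theta)\|$. This gives the expression in (2.2).

Since $T$ is free, $p=0$ if and only if $x\in\mathbb R^S$, that is, if and only if $\theta=0$ is feasible in (2.4). As $\theta\to0$, the expression in (2.2) tends to $\lambda|S|$ if $p=0$, and to $+\infty$ otherwise. The endpoint $\theta=1$ is symmetric. This proves (2.4) and attainment.

The right-hand side of (2.4) is the convex hull of $f_S|_{\mathbb R^S}$ and $f_T|_{\mathbb R^T}$, so it is convex. The last assertions follow because these two functions have unique minimizers $\xi^S$ and $\xi^T$, with values $E(S)$ and $E(T)$. □

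## 3 A family of penalties underestimating $\Phi_{\rm CEL0}$

There are exponentially many envelopes (2.4), each living on a subspace. We need to extend them to $\mathbb R^N$ without creating minimizers, and so that only few of them matter at a given point.

A *piece of level $k$* is a triple $(U,\psi,m)$ of one of the following types.

- **(a)** $U\subseteq\mathbb I_N$ is arbitrary, $\psi=\lambda|U|$ and $m=|U|$.
- **(b)** For some $j\in U$ with $a_j\in V_{U\setminus\{j\}}$, $\ \psi(x)=\lambda|U|-\lambda^2/(\lambda+\|a_j\|^2x_j^2)$ and $m=|U|-1$.
- **(c)** For some $k$-pair, $U=S\cup T$, $\psi=\psi_{S,T}$ and $m=\min\{|S|,|T|\}$.

We call $U$ the *carrier*. Type (b) occurs only when $A$ has a nontrivial kernel. In every case,

$$\psi(x)=\psi(x_U),\qquad\psi\ge\lambda m\geq0,\qquad|U|-m\le k. \tag{3.1}$$

The entries outside the carrier are charged through their maximum only. Put $t_0=\tau/\sqrt N$ and

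$$\omega(t)=\begin{cases}N^2t(2t_0-t)&\text{if }0\le t\le t_0,\\2N\lambda&\text{if }t\ge t_0.\end{cases}$$

This function is Lipschitz and nondecreasing. We define

$$\Phi_k(x)=\min\Big\{\Phi_{\rm CEL0}(x),\ \min_{(U,\psi,m)}\big[\psi(x)+\omega(|x|_{U^c})\big]\Big\}, \tag{3.2}$$

where the inner minimum is over the pieces of level $k$, and we set $G_k=\frac12\|A\cdot-d\|^2+\Phi_k$.

The penalty depends only on $A$, $\lambda$ and $k$. It is a finite minimum of locally Lipschitz functions (use Lemma 2.3 for type (c)), hence it is locally Lipschitz. Moreover,

$$0\le\Phi_{k+1}\le\Phi_k\le\Phi_{\rm CEL0}\le\lambda\|\cdot\|_0. \tag{3.3}$$

**Proposition 3.1. Evaluation of $\Phi_k$:** *At a point $x$, it suffices to use in (3.2) the carriers $W\cup Z$ where $|Z|\le k-1$ and $W=\{i:\|a_i\||x_i|>t\}$ for some $t\ge0$. This leaves $O(N^{2k})$ pieces, with an absolute constant. For rational inputs, $\Phi_k(x)$ is computed within $2^{-b}$ in time $N^{2k}$ times a fixed polynomial in $b$ and the input length.*

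*Proof.* Given a piece, put $t=|x|_{U^c}$ and let $W$ be the corresponding set. Then $W\subseteq U$ and $|x|_{W^c}\le t$. If $m\ge|W|$, the piece of type (a) with carrier $W$ gives a value which is no larger. Otherwise (3.1) yields $|U\setminus W|\le|U|-m-1\le k-1$.

There are at most $N+1$ sets $W$ and at most $eN^{k-1}$ sets $Z$. Each carrier belongs to at most $1+N+\sum_{i\le k}2^i\binom Ni\le1+N+e^2N^k$ pieces. Each piece requires rank computations, one projection and one bisection for the convex problem (2.2). □

For injective $A$ and $k=1$, (2.3) gives a closed form. The value $\Phi_1(x)$ is the least of $\Phi_{\rm CEL0}(x)$, $\omega(|x|_{\mathbb I_N})$ and the numbers

$$\lambda(|W|-1)+\phi\big(\operatorname{dist}(a_j,V_{W\setminus\{j\}}),\lambda;x_j\big)+\omega(|x|_{W^c}),\qquad j\in W,$$

with $W$ as above. The column norm used by CEL0 is thus replaced by the distance from that column to the span of the other active columns.

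For the next two lemmas we fix a piece and write

$$F(x)=\tfrac12\|Ax-d\|^2+\psi(x)+\omega(|x|_{U^c}),\qquad g=F|_{\mathbb R^U}. \tag{3.4}$$

**Lemma 3.2. Minimizers on the carrier:** *The minimal value of $g$ is $E(U)$, $E(U\setminus\{j\})$ or $\min\{E(S),E(T)\}$, according to the type. If $\hat x$ is a local minimizer of $g$, then at least one of the following holds:*

1. *$\psi(\hat x)\ge\lambda\|\hat x\|_0$;*
2. *the type is (c), $E(S)=E(T)$, and $\hat x\in[\xi^S,\xi^T]\setminus\{\xi^S,\xi^T\}$.*

*Proof.* Type (a) is immediate.

For type (b), we have $V_U=V_{U\setminus\{j\}}$, and $\psi\ge\lambda(|U|-1)$ with equality when $x_j=0$. This gives the minimal value. There is $v\in\mathbb R^U$ with $Av=0$ and $v_j=1$. As $\psi$ is strictly increasing in $|x_j|$, moving along $\pm v$ shows that $\hat x_j=0$. Thus $\psi(\hat x)=\lambda(|U|-1)\ge\lambda\|\hat x\|_0$.

For type (c), $\hat x$ is a global minimizer by Lemma 2.3. If the second alternative fails, then, up to exchanging $S$ and $T$, we have $\hat x=\xi^S$ and $g(\hat x)=E(S)$. Hence $\psi(\hat x)=\lambda|S|\ge\lambda\|\hat x\|_0$. □

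As in [1, Theorem 5.3], minimizers are excluded elsewhere by a direction of negative curvature.

**Lemma 3.3. Behaviour off the carrier:** *(i) A local minimizer $x$ of $F$ with $|x|_{U^c}<t_0$ belongs to $\mathbb R^U$. (ii) $F\ge\min G_{\ell_0}$ on $\mathbb R^N$.*

*Proof.* Let $t=|x|_{U^c}$, so that $\|Ax_{U^c}\|\le Nt$. Suppose $0<t<t_0$. On $[0,t_0/t]$, the function $s\mapsto F(x_U+sx_{U^c})$ is quadratic, with second derivative

$$\|Ax_{U^c}\|^2-2N^2t^2\le-N^2t^2<0.$$

Since $s=1$ is interior to this interval, (i) follows.

By the same concavity, it suffices to prove (ii) for $t=0$ and for $t\ge t_0$. The first case follows from Lemma 3.2. In the second, $\omega(t)=2N\lambda$, so $F(x)\ge G_{\ell_0}(x)$. □

## 4 Exactness of the penalties $\Phi_k$

In §4.1, the matrix $A$ is arbitrary with nonzero columns, $\lambda>0$ and $k\ge1$.

### 4.1 On the minimizers of $G_k$

We first extend the thresholding step of [17].

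**Lemma 4.1. Rounding:** *Let $\hat x$ be a local minimizer of $G_k$. There is a local minimizer $\hat x^0$ of $G_{\ell_0}$ such that*

$$G_{\ell_0}(\hat x^0)\le G_k(\hat x)\qquad\text{and}\qquad G_k\le G_k(\hat x)\ \text{ on }[\hat x,\hat x^0]. \tag{4.1}$$

*If $\hat x$ is strict, or if $d$ is $k$-generic, then $\hat x^0=\hat x$ and $G_k(\hat x)=G_{\ell_0}(\hat x)$.*

*Proof.* See Appendix A. The point $\hat x^0$ is obtained there from any term attaining the minimum in (3.2), by at most one thresholding or one least squares fit. □

**Theorem 4.2. Global minimizers of $G_{\ell_0}$ and $G_k$:** *For every $d\in\mathbb R^M$,*

*(i) $\min G_k=\min G_{\ell_0}$, and every global minimizer of $G_{\ell_0}$ is a global minimizer of $G_k$;*

*(ii) if $\hat x$ is a global minimizer of $G_k$, then $\hat x^0$ is a global minimizer of $G_{\ell_0}$ and $G_k(\hat x)=G_k(\hat x^0)=G_{\ell_0}(\hat x^0)$.*

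*If $d$ is $k$-generic, the two sets of global minimizers are equal.*

*Proof.* The function $G_{\rm CEL0}$ is affine in $x_i$ on $[0,\tau/\|a_i\|]$ and on $[-\tau/\|a_i\|,0]$. Entries inside these intervals can be moved one at a time to an endpoint without increasing $G_{\rm CEL0}$. At the resulting point $G_{\rm CEL0}=G_{\ell_0}$. Thus $G_{\rm CEL0}\ge\min G_{\ell_0}$, as is known from [17].

With Lemma 3.3(ii) and (3.3), we obtain $\min G_{\ell_0}\le G_k\le G_{\ell_0}$. This proves (i). The remaining assertions follow from (i) and Lemma 4.1. □

The next lemma is where $G_k$ improves on $G_{\rm CEL0}$.

**Lemma 4.3. Descent from unstable points:** *Let $\bar x$ be a local minimizer of $G_{\ell_0}$ which is not a $k$-stable point. There is a local minimizer $\bar y$ of $G_{\ell_0}$ such that $G_{\ell_0}(\bar y)<G_{\ell_0}(\bar x)$, and $G_k<G_{\ell_0}(\bar x)$ on $[\bar x,\bar y]\setminus\{\bar x\}$.*

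*Proof.* Let $S=\sigma(\bar x)$, so that $G_{\ell_0}(\bar x)=E(S)$.

Suppose that $S$ is not free. Move $\bar x$ along a nonzero vector of $\mathbb R^S\cap\ker A$ until an entry vanishes, and call the result $\bar y$. This point still minimizes $\|A\cdot-d\|$ on $\mathbb R^S$, and its support is smaller. On the segment, $Ax$ is constant and a piece of type (b) gives $\Phi_k<\lambda|S|$.

Suppose that $S$ is free. Then $\bar x=\xi^S$, and some $T$ satisfies $|S\triangle T|\le k$ and $E(T)<E(S)$. Extend $S\cap T$ to a free subset of $T$ spanning $V_T$. Replacing $T$ by this subset increases neither $E(T)$ nor $|S\triangle T|$, so we may assume that $T$ is free. Free sets with the same span have the same value of $E$, hence $S,T$ is a $k$-pair. By (2.4),

$$G_k\big((1-\theta)\xi^S+\theta\xi^T\big)\le E(S)-\theta\big(E(S)-E(T)\big),\qquad0\le\theta\le1.$$

We take $\bar y=\xi^T$, for which $G_{\ell_0}(\bar y)\le E(T)$. □

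**Theorem 4.4. Local minimizers of $G_k$:**

*(i) For every $d$, each strict local minimizer of $G_k$ is a $k$-stable point. Each local minimizer $\hat x$ of $G_k$ is joined to a $k$-stable point $\bar x$ with $G_{\ell_0}(\bar x)\le G_k(\hat x)$ by a polygonal path on which $G_k\le G_k(\hat x)$.*

*(ii) If $d$ is $k$-generic, all local minimizers of $G_k$ are strict, $G_k=G_{\ell_0}$ at each of them, and*

$$\{(2k-1)\text{-stable points}\}\subseteq\{\text{local minimizers of }G_k\}\subseteq\{k\text{-stable points}\}. \tag{4.2}$$

*In particular, for $1$-generic data, the local minimizers of $G_1$ are exactly the $1$-stable points.*

*Proof.* Let $\hat x$ be a local minimizer of $G_k$, and suppose that it is strict or that $d$ is $k$-generic. By Lemma 4.1, it is a local minimizer of $G_{\ell_0}$ with $G_k(\hat x)=G_{\ell_0}(\hat x)$. Lemma 4.3 then forces it to be a $k$-stable point.

For the path, go from $\hat x$ to $\hat x^0$ and apply Lemma 4.3 repeatedly. The process stops because $E$ takes finitely many values.

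If $d$ is $k$-generic, we have shown that $G_k$ has finitely many local minimizers. A nonstrict local minimizer is a limit of other points with the same value, and those close enough are local minimizers too. So all local minimizers are strict.

The first inclusion in (4.2) is proved in Appendix B. □

**Remark 4.5.** Let $d$ be $k$-generic.

- By (3.3) and Theorem 4.4, each local minimizer of $G_k$ is a local minimizer of $G_{k-1},\dots,G_1$ and of $G_{\rm CEL0}$. No minimizer is created as $k$ increases.
- If $k\ge\min\{N,2\operatorname{rank}A\}$, any two free sets differ in at most $k$ indices. All local minimizers of $G_k$ are then global.
- If $A$ is injective, two distinct $k$-stable sets differ in more than $k$ indices. Thus $G_k$ has at most $2^N/\sum_{i\le k/2}\binom Ni$ local minimizers.

### 4.2 Comparison with separable penalties

Fix $A$ and $\lambda$. For a penalty $\Phi:\mathbb R^N\to\mathbb R$ independent of $d$, put $G_\Phi=\frac12\|A\cdot-d\|^2+\Phi$. We call $\Phi$ *exact* if, for every $d$, $\min G_\Phi=\min G_{\ell_0}$ and each global minimizer $x$ of $G_{\ell_0}$ minimizes $G_\Phi$. At such a point, necessarily $\Phi(x)=\lambda\|x\|_0$.

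Separable penalties are known to produce bad local minima in a statistical setting [23]. Here the gap can be counted.

**Proposition 4.6. An exponential gap:** *Let $N\ge2$, $\varepsilon=1/(2N)$ and $\lambda=1/2$. Let $b_0,\dots,b_N$ be orthonormal, and take $a_i=b_0+\varepsilon b_i$ and $d=2Nb_0$.*

*(i) For every exact separable penalty $\Phi$, including $\Phi_{\rm CEL0}$, the functional $G_\Phi$ has at least $2^N-1$ strict local minimizers.*

*(ii) The functional $G_1$ has exactly $N$ local minimizers, and they are all global.*

*Proof.* For $|S|=s$ and $j\notin S$, the normal equations give

$$\xi^S=\frac{2N}{s+\varepsilon^2}\mathbf 1_S,\qquad\langle a_j,A\xi^S-d\rangle=-\frac{\varepsilon}{s+\varepsilon^2},\qquad E(S)=\frac1{2(s+\varepsilon^2)}+\frac s2.$$

(i) Since $\tau=1$ and $\|a_i\|\ge1$, the inequalities (2.1) are strict for every $S\ne\emptyset$. By Lemma 2.2, these $2^N-1$ points $\xi^S$ are strict local minimizers of $G_{\rm CEL0}$.

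We compare $\Phi$ with CEL0 in the manner of [19]. Let $e_i$ be the $i$th standard basis vector of $\mathbb R^N$. The data $0$ give $\Phi(0)=0$, so $\Phi(x)=\sum_i\Phi(x_ie_i)$. For the data $ta_i$ with $\|a_i\||t|\ge\tau$, the point $te_i$ is a global minimizer of $G_{\ell_0}$, with value $\lambda$. Hence $\Phi(te_i)=\lambda$, and

$$\Phi(ue_i)\ge\lambda-\tfrac12\|a_i\|^2(u-t)^2\qquad(u\in\mathbb R).$$

Taking $t=\pm\tau/\|a_i\|$ for the small entries, we get $\Phi\ge\Phi_{\rm CEL0}$, with equality at each $\xi^S$. These points thus remain strict local minimizers of $G_\Phi$.

(ii) The value $E(S)$ decreases strictly from $s=0$ to $s=1$, and increases strictly afterwards. So $d$ is $1$-generic, and the $1$-stable sets are the $N$ singletons. Theorem 4.4 concludes. □

## 5 The cost of removing local minimizers

We now ask whether another construction could give the same guarantees much more cheaply. We assume nothing on its form except continuity.

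**Definition 5.1.** A penalty $\Phi$ is *$k$-exact* if it is continuous and exact, and if, for almost every $d$, each local minimizer of $G_\Phi$ is a $k$-stable point.

By Theorems 4.2 and 4.4, $\Phi_k$ is $k$-exact. The next lemma shows that the flat segments of Lemma 2.3 are unavoidable between tied optimal supports.

**Lemma 5.2. Rigidity:** *Let $A$ be invertible and $\Phi$ be $k$-exact. Suppose that, for the data $d_0$, the function $E$ has exactly two minimizers $S$ and $T$, and that $|S\triangle T|\le k$. Then, for these data, $G_\Phi=\min G_{\ell_0}$ on $[\xi^S,\xi^T]$.*

*Proof.* We write $E_d$, $\xi^R(d)$ and $G_\Phi(\cdot;d)$ when the data differ from $d_0$. Let $K$ be the set of global minimizers of $G_\Phi(\cdot;d_0)$. It is closed and contains $\xi^S$ and $\xi^T$. These points are distinct by Lemma 2.2.

*Step 1: $K\subseteq[\xi^S,\xi^T]$.* Let $x\in K$. For $d$ near $d_0$, exactness gives

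$$G_\Phi(x;d)\ge\min\{E_d(S),E_d(T)\},$$

with equality at $d_0$. The gradients in $d$ of these three functions at $d_0$ are $d_0-Ax$, $d_0-A\xi^S$ and $d_0-A\xi^T$. Differentiating in a direction $h$, we get

$$\langle Ax,h\rangle\le\max\{\langle A\xi^S,h\rangle,\langle A\xi^T,h\rangle\}.$$

As $h$ is arbitrary and $A$ is invertible, $x\in[\xi^S,\xi^T]$.

*Step 2: a gap in $K$ would persist as a local minimizer.* Suppose that some point of the segment is not in $K$. It splits $K$ into disjoint compact sets $K_S\ni\xi^S$ and $K_T\ni\xi^T$. Choose a bounded open set $O\supseteq K_S$ whose closure misses $K_T$.

The function $E_d(T)-E_d(S)$ vanishes at $d_0$ and has a nonzero gradient there. So there are data $d_n\to d_0$, outside the null set of Definition 5.1, with

$$E_{d_n}(T)<E_{d_n}(S). \tag{5.1}$$

Let $x_n$ minimize $G_\Phi(\cdot;d_n)$ on $\overline O$. By uniform convergence on $\overline O$, all cluster points of $(x_n)$ lie in $K_S$. Hence, for large $n$, $x_n$ lies in $O$ and is a local minimizer.

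Along a subsequence, $x_n=\xi^R(d_n)$ for a fixed set $R$ which is $k$-stable for each $d_n$. In the limit, $R$ is $k$-stable for $d_0$ and $\xi^R\in K_S$.

*Step 3: $R=S$.* Every least squares fit $x$ satisfies $\langle Ax,Ax-d_0\rangle=0$. On the line through $\xi^S$ and $\xi^T$, this is an equation of degree exactly two, whose roots are these two points. Thus $\xi^R=\xi^S$, and Lemma 2.2 gives $R=S$. So $S$ is $k$-stable for $d_n$, which contradicts (5.1). □

The *randomized exponential time hypothesis* (see [10]) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$. Below, to *evaluate* a penalty means to compute the single number $\Phi(\mathbf 1)$ within $2^{-28}N^{-24}$. The inputs are an invertible rational matrix $A$, a rational $\lambda>0$ and, where relevant, $k$. Their total length is $L$.

**Theorem 5.3. Lower bound for all continuous penalties:**

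*(i) Choose, in any way, a $k$-exact penalty for each $(k,A,\lambda)$. Under the randomized exponential time hypothesis, no algorithm evaluates these penalties in time $f(k)L^{o(k)}$ with $f$ computable.*

*(ii) Choose, for each $(A,\lambda)$, a continuous exact penalty such that, for almost every $d$, all local minimizers of $G_\Phi$ are global minimizers of $G_{\ell_0}$. Unless $\mathrm{NP}=\mathrm{RP}$, these penalties cannot be evaluated in polynomial time.*

*Both statements hold even if the inputs are restricted to $\|A-I\|\le N^{-6}$.*

*Proof.* See Appendix C. □

## 6 Conclusions and perspectives

The exactness theorems of [17] extend to a decreasing family of continuous penalties below CEL0. At level $k$, and for almost all data, only points that withstand $k$ changes of the support with a full refit can remain local minimizers. Proposition 3.1 and Theorem 5.3 show that the cost of this guarantee is $N^{\Theta(k)}$, the lower bound being conditional on the randomized exponential time hypothesis.

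These results concern the minimizers of $G_k$ and the evaluation of $\Phi_k$. They do not bound the time needed to find a local minimizer. Several questions remain open.

- Is the constant $2$ in the exponent $2k$ optimal?
- For $k\ge2$, which points between the two bounds of (4.2) must be removed by every $k$-exact penalty?
- Can the closed form of $\Phi_1$ be used in an efficient proximal or reweighting scheme?

## A Proof of Lemma 4.1 (Rounding)

If $\Phi_k(\hat x)=\lambda\|\hat x\|_0$, then $\hat x$ is a local minimizer of $G_{\ell_0}\ge G_k$, and we take $\hat x^0=\hat x$.

Assume from now on that $\Phi_k(\hat x)<\lambda\|\hat x\|_0$. We show that $d$ is not $k$-generic, and we construct $\hat x^0\ne\hat x$ satisfying (4.1). The latter implies that $\hat x$ is not strict, so this proves the lemma.

Choose a term attaining the minimum in (3.2) at $\hat x$. The corresponding functional majorizes $G_k$ and equals it at $\hat x$. It therefore has a local minimum at $\hat x$.

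**1. The term is a piece.** Since $\Phi_k\le N\lambda$, we have $|\hat x|_{U^c}<t_0$. Lemma 3.3 gives $\hat x\in\mathbb R^U$, so $\psi(\hat x)=\Phi_k(\hat x)<\lambda\|\hat x\|_0$. The second alternative of Lemma 3.2 must hold, and so $d$ is not $k$-generic.

Take $\hat x^0=\xi^S$. On $[\hat x,\xi^S]$ we have $G_k\le g=E(S)=G_k(\hat x)$. Also $G_{\ell_0}(\xi^S)\le E(S)$.

**2. The term is $\Phi_{\rm CEL0}$.** This case is covered in substance by [17, 18]; we include the argument. The set $J=\{i:0<\|a_i\||\hat x_i|<\tau\}$ is nonempty. Let $i\in J$ and $j\in\sigma(\hat x)\setminus\{i\}$.

Near $\hat x$, the function $G_{\rm CEL0}$ is affine along $e_i$, hence constant on that line. Along $e_j$ it has a Lipschitz derivative, which vanishes at $\hat x$. Since the penalty is separable, for small $s,t$,

$$G_{\rm CEL0}(\hat x+se_i+te_j)-G_{\rm CEL0}(\hat x)=st\langle a_i,a_j\rangle+O(t^2).$$

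Local minimality forces $\langle a_i,a_j\rangle=0$. Consequently, for $x\in\mathbb R^{\sigma(\hat x)}$ with $|x|_J\le\tau$,

$$G_{\rm CEL0}(x)=G_{\rm CEL0}(x_{J^c})+\sum_{i\in J}\big(\tau\|a_i\||x_i|-\langle a_i,d\rangle x_i\big).$$

Stationarity in $x_i$ gives $\langle a_i,d\rangle=\tau\|a_i\|\operatorname{sign}\hat x_i$ for $i\in J$. Thus $E(\{i\})=E(\emptyset)$, and $d$ is not $k$-generic.

Take $\hat x^0=\hat x_{J^c}$. The sum above vanishes on $[\hat x,\hat x^0]$. So $G_{\rm CEL0}$ is constant on this segment, equal to $G_{\ell_0}(\hat x^0)$, and (4.1) follows. Finally, stationarity in $x_j$ for $j\in\sigma(\hat x^0)$ gives $\langle a_j,A\hat x^0-d\rangle=0$. Hence $\hat x^0$ is a local minimizer of $G_{\ell_0}$. □

## B Proof of the first inclusion in (4.2)

Let $d$ be $k$-generic, let $R$ be $(2k-1)$-stable, and put $\hat x=\xi^R$. We have $G_k(\hat x)\le E(R)$. It suffices to show that each of the finitely many functionals defining $G_k$ is at least $E(R)$ near $\hat x$.

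By Lemma 2.2, the inequalities (2.1) are strict for $R$, and the claim holds for $G_{\rm CEL0}$.

Consider a piece, with $F$ and $g$ as in (3.4). If $F(\hat x)>E(R)$, continuity suffices. Otherwise

$$\psi(\hat x)+\omega(|\hat x|_{U^c})\le\lambda|R|.$$

Then $|\hat x|_{U^c}<t_0\le\tau$, and (2.1) gives $R\subseteq U$. By (3.1), we also have $m\le|R|$.

*Step 1: $g\ge E(R)$ on $\mathbb R^U$.* We use the minimal values in Lemma 3.2.

- **Type (a).** Here $U=R$.
- **Type (b).** We have $|U|\le|R|+1$, the set $R$ is free and $U$ is not. So $|U|=|R|+1$ and $V_U=V_R$. Hence $E(U\setminus\{j\})=E(R)$.
- **Type (c).** Assume $|S|\le|T|$. Then $z:=|U\setminus R|\le|U|-|S|=|T\setminus S|\le k$. Both $S$ and $T$ differ from $U$ in at most $k$ indices, hence from $R$ in at most $k+z$. If $z\le k-1$, the stability of $R$ concludes.

  If $z=k$, then $S\subset T$, $|T|=|S|+k$ and $|S|=|R|$. By convexity of the data term, an optimal $\theta$ in (2.4) at $\hat x$ satisfies $\lambda|S|+\lambda k\theta\le\psi(\hat x)\le\lambda|S|$. So $\theta=0$ and $\hat x\in\mathbb R^S$. This gives $R=S$ and $|R\triangle T|=k$, and stability concludes again.

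*Step 2: extension off the carrier.* Let $x$ be close to $\hat x$ and put $t=|x|_{U^c}$. Then $t\le t_0$. Since (2.1) is strict, $|\langle a_j,Ax_U-d\rangle|\le\tau\|a_j\|$ for all $j$. Also $\omega(t)\ge N^2t_0t\ge N\tau t$. Therefore

$$F(x)\ge g(x_U)+\langle Ax_U-d,Ax_{U^c}\rangle+\omega(t)\ge E(R)-N\tau t+N\tau t=E(R).\qquad\square$$

## C Proof of Theorem 5.3 (Lower bound)

We use two known results.

- Deciding whether a graph with $n$ vertices has a $k$-clique is NP-complete [11]. An algorithm running in time $f(k)n^{o(k)}$ would contradict the exponential time hypothesis ([3]; see also [5, Chapter 14]). The reduction is deterministic, so the same holds for randomized algorithms under the randomized hypothesis.
- The isolation lemma [12]: given a nonempty family of subsets of $\mathbb I_N$ and independent uniform weights $w_i\in\{1,\dots,2N\}$, the member of least total weight is unique with probability at least $1/2$.

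We may assume that the graph has vertex set $\mathbb I_N$, that $2\le k\le N$, and that it has no $(k+1)$-clique. Indeed, take $k$ copies of the vertex set, and join two vertices when they lie in different copies and their originals are adjacent.

### C.1 The instances

Draw the weights $w_i$. Define a symmetric matrix $H$ by $H_{ii}=w_i$ and, for $i\ne j$,

$$H_{ij}=\begin{cases}-2N&\text{if $i$ and $j$ are adjacent},\\2N^3&\text{otherwise}.\end{cases}$$

For $B\ne\emptyset$ and each integer $s\in[k,2Nk]$, put

$$\mu(B)=\frac{\langle\mathbf 1_B,H\mathbf 1_B\rangle}{|B|},\qquad\mu_s=\frac sk-2N(k-1)\le-2N(k-2)\le0.$$

A $k$-clique of weight $s$ has $\mu(B)=\mu_s$. A smaller clique has $\mu(B)\ge1-2N(k-2)$. If $B$ is not a clique, then $\mu(B)\ge(4N^3-2N^3)/N\ge1$. Thus

$$\mu(B)\ge\mu_s+1\quad\text{for all $s$, if $B$ is not a $k$-clique}. \tag{C.1}$$

Set $\varepsilon=2^{-8}N^{-10}$ and $\eta=2^{-7}N^{-6}$. Then $\varepsilon\|H\|\le2N^4\varepsilon=\eta$ and $\varepsilon=64N^2\eta^2$. The accuracy of an evaluation is $\eta^4$. For each $s$, consider the instance

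$$A=I+\varepsilon H,\qquad2\lambda=\tau^2=1+2\varepsilon\mu_s+16\eta^2.$$

Its length is polynomial in $N$, and $\|A-I\|\le\eta$.

Define the seminorms $\rho_B(u)=\operatorname{dist}(Au,V_{B^c})/\sqrt{|B|}$. For the data $d=Au$,

$$E(\mathbb I_N)=\lambda N,\qquad E(B^c)=\lambda N+\tfrac12|B|\big(\rho_B(u)^2-\tau^2\big). \tag{C.2}$$

The number $|B|\rho_B(\mathbf 1)^2$ is the minimum of $\|A(\mathbf 1_B+z)\|^2$ over $z\in\mathbb R^{B^c}$. At $z=0$, this quantity is at most $|B|(1+2\varepsilon\mu(B)+\eta^2)$. For every $z$, it is at least

$$|B|\big(1+2\varepsilon\mu(B)\big)-4\eta\sqrt{|B|}\,\|z\|+(1-2\eta)\|z\|^2\ \ge\ |B|\big(1+2\varepsilon\mu(B)-8\eta^2\big).$$

Consequently,

$$-24\eta^2\le\rho_B(\mathbf 1)^2-\tau^2-2\varepsilon\big(\mu(B)-\mu_s\big)\le-8\eta^2.$$

Both $\tau$ and $\rho_B(\mathbf 1)$ lie in $[1/2,2]$, and $2\varepsilon/k\ge128N\eta^2$. It follows that

$$\mu(B)\ge\mu_s+1/k\ \Longrightarrow\ \rho_B(\mathbf 1)-\tau\ge26N\eta^2, \tag{C.3}$$

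$$\mu(B)=\mu_s\ \Longrightarrow\ 2\eta^2\le\tau-\rho_B(\mathbf 1)\le24\eta^2. \tag{C.4}$$

### C.2 The value of the penalty

Let $\Phi$ be any $k$-exact penalty for this instance.

**1. There is no $k$-clique.** For every $s$, (C.1)–(C.3) show that $\mathbf 1$ is the global minimizer of $G_{\ell_0}$ for the data $A\mathbf 1$. Exactness gives

$$\Phi(\mathbf 1)=\lambda N. \tag{C.5}$$

**2. There is a unique $k$-clique $B_*$ of least weight, and $s$ is its weight.** Then (C.4) applies to $B_*$, and (C.3) applies to every other nonempty set.

Put $T=B_*^c$ and $\rho=\rho_{B_*}(\mathbf 1)<\tau$. Let $y\in\mathbb R^T$ be such that $Ay$ is the projection of $A\mathbf 1$ onto $V_T$. Define

$$u=y+\frac\tau\rho(\mathbf 1-y),\qquad d_0=Au.$$

For the data $d_0$ we have $\xi^{\mathbb I_N}=u$, $\xi^T=y$ and $\rho_{B_*}(u)=\tau$. Moreover $\mathbf 1\in[y,u]$, and

$$\|A\mathbf 1-d_0\|=\sqrt k\,(\tau-\rho)\le24\sqrt k\,\eta^2<26N\eta^2.$$

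For nonempty $B\ne B_*$, (C.3) then yields $\rho_B(u)\ge\rho_B(\mathbf 1)-\|A\mathbf 1-d_0\|>\tau$. By (C.2), the minimizers of $E$ are exactly $\mathbb I_N$ and $T$, which differ in $k$ indices. Lemma 5.2 gives $G_\Phi(\mathbf 1;d_0)=\lambda N$, that is,

$$\Phi(\mathbf 1)=\lambda N-\frac k2(\tau-\rho)^2\le\lambda N-4\eta^4. \tag{C.6}$$

The data $d_0$ are used only in this analysis, since $\Phi$ does not depend on them.

### C.3 Conclusion

Evaluate $\Phi(\mathbf 1)$ within $\eta^4$ for each of the at most $2Nk$ values of $s$. Accept if some answer is below $\lambda N-2\eta^4$.

By (C.5), this procedure never accepts a graph without a $k$-clique. By (C.6) and the isolation lemma, it accepts a graph with a $k$-clique with probability at least $1/2$. An evaluation time $f(k)L^{o(k)}$ would thus contradict the randomized exponential time hypothesis. This proves (i).

A penalty as in (ii) is $k$-exact for every $k$. A polynomial evaluation time would therefore place the clique problem in RP. This proves (ii). □
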